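# VEC-SBM: The Critical Initial Overlap for Iterative Refinement with Two Symmetric Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refinement algorithms for networks with edge covariates are usually analyzed from an almost correct partition, yet in experiments they tolerate much worse starting points. We determine how poor the start can be for the sIR-VEC algorithm of Braun and Sugiyama. We use their Vectorial Edges Covariates Stochastic Block Model (VEC-SBM) with two symmetric communities, an uninformative graph of polynomial degree, isotropic Gaussian covariates independent across ordered pairs, and a diverging signal-to-noise ratio $\Delta^2=n^{o(1)}$. If the initial labels are independent noisy copies of the true ones, their critical correlation with the truth is
$$\rho_*=\exp\Big(-\tfrac12\sqrt{\log n\,\log\Delta^2}\Big).$$
For any fixed $\gamma\in(0,1)$, a correlation above $\rho_*^{1-\gamma}$ leads to the optimal error exponent in $O(\log n)$ iterations. Below $\rho_*^{1+\gamma}$, the algorithm does no better than chance for a superpolylogarithmic number of iterations. From a uniformly random start, this lasts for polynomially many iterations.

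## 1 Introduction

The interactions in a network often carry content, and this content can reveal communities that the graph does not. Braun and Sugiyama (2024) model this by attaching a Gaussian vector to each edge of a stochastic block model (SBM). Their algorithm, sIR-VEC, alternates between estimating the parameters and reassigning the nodes. They give an exponential error bound when the signal-to-noise ratio (SNR) is of order $\log n$ and the initial misclustering rate is below a small constant.

Their experiments suggest that a nearly uninformative start is enough, and they leave the analysis of random initialization open. In this work, we study how far the initial condition can be relaxed.

**Our contributions.** We take two symmetric communities that are visible only in the covariates, polynomial degrees, covariates independent across ordered pairs, and a diverging SNR $\Delta^2=n^{o(1)}$. The initial labels have independent errors.

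- We show that sIR-VEC attains the optimal error exponent from an initial overlap $\rho_*^{1-\gamma}$. When $\Delta^2\asymp\log n$, this overlap is smaller than every negative power of the SNR.
- We prove a matching lower bound. From an overlap at most $\rho_*^{1+\gamma}$, the misclustering rate stays at $1/2-o(1)$ for $\rho_*^{-c}$ iterations. The constant $1/2$ in the definition of $\rho_*$ is therefore sharp.
- We show that random initialization fails for $n^c$ iterations. The algorithm locks onto a partition determined by the noise in each node's degree and covariate sum.

**Related Work.**

- *Refinement from a good start.* Lu and Zhou (2016), Gao and Zhang (2022) and, recently, Liu, Wang and Yue (2026) prove optimal rates for iterative methods whose start has at least constant overlap with the truth. Xu, Jog and Loh (2020) give the optimal exponent for weighted SBMs. The exponent in our Theorem 1 is thus not new; the initial condition is.
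- *Weak and random starts.* The closest work is by Sarkar, Wang and Mukherjee (2021), on mean-field inference in the binary SBM with estimated parameters. They show that a random start collapses to the uniform soft assignment. They also show that an independent start succeeds when its overlap exceeds a quantity of order $(\log n/\mathrm{SNR})^{1/3}$. Hard labels have no such collapse, and we know of no matching bounds on the initial overlap for them. For majority dynamics on trees, where nothing is estimated, Kanoria and Montanari (2011) show that an initial bias below every negative power of the degree can suffice.
- *Techniques.* Gaussian conditioning comes from Bolthausen (2014) and Bayati and Montanari (2011), and Lemma 4 is a quantitative two-step version of their state evolution. Wu and Zhou (2023) use conditioning over many steps to prove lower bounds for tensor power iteration. The sign change in Lemma 2 is the gauge transformation of spin glass theory (Nishimori, 2001).

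**Notations.** For vectors indexed by the nodes, possibly with entries in $\mathbb R^k$, we set $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, $\bar u=\langle \mathbf 1,u\rangle$ and $\|u\|_q^q=n^{-1}\sum_i|u_i|^q$. The product $uv$ is entrywise. On $\mathbb R^k$ we write $|\cdot|$ and a dot for the norm and inner product. For matrices, $\|\cdot\|$ is the spectral norm, maximized over coordinates if the entries are vectors. Constants $c,C>0$ may change from line to line and depend neither on $n$ nor on the iteration. The symbol $\tilde O$ hides a fixed power of $\Delta\log n$. "W.h.p." means with probability $1-o(1)$. Finally, $\Phi$ is the standard normal distribution function and $g=\sqrt{2/\pi}$.

## 2 Model and algorithm description

### 2.1 The symmetric VEC-SBM

**Assumption 1 (Two symmetric communities).** The labels $z_i\in\{\pm1\}$ are i.i.d. uniform. The matrix $A$ is symmetric and independent of $z$, with independent Bernoulli($p$) entries for $i\le j$. Given $(z,A)$, the covariates $G_{ij}\sim\mathcal N(z_iz_j\mu,I_d)$ are independent over ordered pairs $(i,j)$, and $d$ is fixed. We observe $A$ and the products $A_{ij}G_{ij}$.

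Put $D=np$ and $\lambda=\sqrt D|\mu|$. The SNR of Braun and Sugiyama is $\Delta^2=4\lambda^2$.

**Assumption 2 (Regime).** We have $n^{c_0}\le D\le n/2$ for a fixed $c_0>0$, $\Delta^2\to\infty$, and $\Delta^2=n^{o(1)}$.

The misclustering rate of $x\in\{\pm1\}^n$ is $\mathrm{err}(x)=(1-|\langle x,z\rangle|)/2$.

### 2.2 Algorithm description

Given labels $x$, consider the pairs $(i,j)$ with $x_i=k$ and $x_j=l$. Let $\hat\Pi_{kl}$ be the average of $A_{ij}$ over these pairs, and let $\hat\mu_{kl}$ be the average of $G_{ij}$ over those that are edges. Every node $i$ then receives the label $k$ that maximizes
$$\sum_j\Big\{w\big[A_{ij}\log\hat\Pi_{kx_j}+(1-A_{ij})\log(1-\hat\Pi_{kx_j})\big]-A_{ij}|G_{ij}-\hat\mu_{kx_j}|^2\Big\}.$$
We allow any fixed $w\in[0,1]$. The value $w=1$ gives sIR-VEC, and $w=0$ gives the natural variant when the graph is known to be uninformative. The iterates are denoted by $x^0,x^1,\dots$

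**Initialization.** The signs $z_ix_i^0$ are i.i.d. with mean $\rho\in[0,1]$ and are independent of $(z,A,G)$. Random initialization is the case $\rho=0$.

## 3 Analysis method and main results

We first rewrite the update, then state the two theorems and the lemmas behind them. The remaining proofs are in the supplementary material. Throughout,
$$k_*=\sqrt{\frac{\log n}{2\log\lambda}}\to\infty,\qquad\text{so that}\qquad\lambda^{k_*^2}=\sqrt n,\qquad \rho_*=\lambda^{-(1+o(1))k_*}\le\lambda^{-k_*}.$$
Note that $(\lambda\log n)^{Ck_*}=n^{o(1)}$.

### 3.1 Decomposition of the update

Rotate the covariates so that $\mu$ points along the last axis, and define
$$X_{ij}=\Big(\frac{A_{ij}-p}{\sqrt{D(1-p)}},\ \frac{A_{ij}G_{ij}}{\sqrt D}\Big)\in\mathbb R^{1+d},\qquad r=X\mathbf 1.$$
The superscript $\parallel$ denotes the last coordinate, with basis vector $e$. The superscript $\perp$ denotes all the others, including the graph coordinate. Set $H=\mathrm{diag}(w/2,I_d)$ and $\Gamma=\mathrm{diag}(1,0,\dots,0)$.

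Write $X_{ij}=\lambda z_iz_je/n+W_{ij}$. Given $z$, the pairs $(W_{ij},W_{ji})$, $i\le j$, are independent and centered, with
$$n\mathbb EW_{ij}W_{ij}^\top=I+O(|\mu|),\quad n\mathbb EW_{ij}W_{ji}^\top=\Gamma+O(|\mu|)\ \ (i\ne j),\quad n\mathbb E|W_{ij}|^k\le C^kk!\,D^{1-k/2}.\tag{1}$$
W.h.p., all degrees are $(1+O(n^{-c}))D$ and
$$\|W\|\lesssim1,\qquad\|X\mathbf 1\|_\infty+\|X^\top\mathbf 1\|_\infty=\tilde O(1),\qquad|\bar z|+|\bar r|+\tfrac1n\textstyle\sum_i|X_{ii}|=\tilde O(n^{-1/2}).\tag{2}$$
The first bound combines two known facts. We have $\|A-\mathbb EA\|\lesssim\sqrt D$ w.h.p. when $D\ge\log n$ (Lei and Rinaldo, 2015). Also, a matrix with independent $\mathcal N(0,A_{ij})$ entries has norm $O(\sqrt{\text{max degree}}+\sqrt{\log n})$ w.h.p. (Bandeira and van Handel, 2016). The other bounds follow from Bernstein's inequality. We work on this event.

For a labeling $x$, define
$$a=\langle x,r\rangle,\qquad a'=\langle\mathbf 1,Xx\rangle,\qquad b=\langle x,Xx\rangle,\qquad b^\circ=b-\bar x(a+a'),$$
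$$N=|\bar r|+|a|+|a'|+|b|\lesssim\lambda,\qquad s=|\bar x|+|\bar r|+|a|+|a'|+|b^\perp|.$$
A subscript $t$ indicates that $x=x^t$.

**Lemma 1.** *If $|\bar x|\le1/2$, one iteration maps $x$ to $\mathrm{sign}(\alpha\cdot r+\beta\cdot Xx+h)$, where $\alpha,\beta,h$ are functions of $(\bar x,\bar r,a,a',b)$. They satisfy both*
$$\alpha=Ha+O(sN),\qquad\beta=Hb+O(sN),\qquad h=O(sN(1+N)),\tag{3}$$
*and*
$$\begin{gathered}\alpha=Ha+O(|\bar x|N+N^2/\sqrt D),\qquad\beta=Hb^\circ+O(\bar x^2N+N^2/\sqrt D),\\ h=\bar x\,a\cdot Ha-(a'-\bar xb)\cdot\beta+O(|\bar r|N+\bar x^2N^2+N^3/\sqrt D).\end{gathered}\tag{4}$$

The useful term is $\beta^\parallel X^\parallel x$. The term $\alpha\cdot r$ is noise, and it reinforces itself because $r$ is the same at every step.

### 3.2 Convergence guarantee

**Theorem 1.** *Under Assumptions 1 and 2, let $\rho\ge\rho_*^{1-\gamma}$ for a fixed $\gamma\in(0,1)$. Then w.h.p. $\mathrm{err}(x^t)=o(1)$ for all $t\ge\sqrt{\log n/\log\Delta^2}$, and*
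$$\mathrm{err}(x^t)\le e^{-(1-o(1))\Delta^2/8}\qquad\text{for all }t\ge2\log n.$$

**Remark 1.** The exponent is that of the best test of one label given the parameters and all other labels, whose error is $\Phi(-(1+o(1))\lambda)$.

### 3.3 Lower bound

**Theorem 2.** *Under Assumptions 1 and 2, let $\rho\le\rho_*^{1+\gamma}$ for a fixed $\gamma\in(0,1)$. There is $c>0$ such that w.h.p.*
$$\mathrm{err}(x^t)\ge\tfrac12-o(1)\qquad\text{for all }t\le\exp\big(c\sqrt{\log n\log\Delta^2}\big).$$
*If $\rho=0$, the same holds for all $t\le n^c$.*

**Remark 2.** Lowering the between-community edge probability to $q=p(1-n^{-3})$ changes the law of the data by $o(1)$ in total variation. With $p=o(1)$ and $\Delta^2\asymp\log n$, every hypothesis of Theorem 1 of Braun and Sugiyama then holds w.h.p., except the initial condition. So that condition cannot be replaced by random initialization.

**Remark 3.** We use two conventions of the source as they are written: covariates are drawn independently for each ordered pair, and the squared distances in the score have weight one. If $G_{ij}=G_{ji}$, or if the exact Gaussian likelihood ($w=2$) is used, the multiplier in (12) below has norm 2 instead of 1. We make no claim about those variants.

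*Sketch of the proofs.* Let $\rho=\lambda^{-k}$. The overlap grows by a factor of order $\lambda$ per step, so recovery takes about $k$ steps. During this time $b_t^\parallel\approx\lambda^{2(t-k)+1}$ is small. The spurious statistic $a_t$ starts at $n^{-1/2}$ and is multiplied by about $1/b^\parallel_t$ at each step. Its total amplification is about $\lambda^{k^2}$, so it takes over when $\lambda^{k^2}>\sqrt n$. The difficulty is to follow $a_t$ with precision $n^{-1/2+o(1)}$, when the Gaussian approximation of a row has an error of order $D^{-1/2}$. We therefore compare the algorithm with an oracle iteration that has an exact symmetry.

### 3.4 Oracle iteration

With the true parameters, the update would be $\tilde x^{t+1}=\mathrm{sign}(X^\parallel\tilde x^t)$, with $\tilde x^0=x^0$. Tildes refer to this iteration.

We couple the two iterations. Call $(z,A,X^\perp,x^0)$ the environment, and put $x^{-1}=\tilde x^{-1}=\mathbf 1$. By Lemma 1, $x^{t+1}$ depends on $X^\parallel$ only through the vectors $Y^j=X^\parallel x^j$, $-1\le j\le t$. Given the environment, the rows of $X^\parallel$ are independent Gaussian vectors. Gram–Schmidt orthogonalization within each row shows that the process can be generated as
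$$Y_i^t=\lambda z_i\frac{(A(zx^t))_i}{D}+\sum_{j=-1}^tL_i(t,j)\,\xi_i^j.\tag{5}$$
Here the $\xi_i^j$ are i.i.d. standard normal and independent of the environment, and $L_i$ is the Cholesky factor of the Gram matrix $Q_i(j,j')=(A(x^jx^{j'}))_i/D$.

We generate both iterations by (5), with the same environment and the same $\xi$. Each has its correct law, so properties that hold w.h.p. transfer between this construction and the original model. The two iterations share $r$, and $\|r^\parallel-\xi^{-1}\|_\infty\le n^{-c}$ w.h.p. We assume that $|\xi_i^j|\le\log n$ for all $i$ and all $j\le 2k_*+1$.

We use one fact about Gram matrices of size $O(k_*)$ with bounded entries:

**(L)** If $Q$ has its spectrum in $[1/2,2]$, the Cholesky factors of $Q$ and $Q'$ differ by $\tilde O(\|Q-Q'\|)$.

This follows by differentiating the factorization when $\|Q-Q'\|\le1/4$, and it is trivial otherwise.

Define $m_0=\rho$ and $m_{t+1}=2\Phi(\lambda m_t)-1$, so that $\frac12\min(1,\lambda m_t)\le m_{t+1}\le\lambda m_t$. Call $t$ *admissible* if $t\le2k_*$ and $m_t\le\lambda^{-1/4}$. In that case $m_{j-1}\le 2m_j/\lambda$ for $1\le j\le t$. The limit process is given by $v^{-1}=\mathbf 1$, $v^0=x^0$ and
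$$v^{t+1}=\mathrm{sign}(Z^t),\qquad Z^t=\lambda m_tz+\sum_{j\le t}L(t,j)\xi^j,$$
where $L$ is the Cholesky factor of $Q(j,j')=\mathbb Ev_i^jv_i^{j'}$. This process is i.i.d. over the nodes, and $\mathbb Ez_iv_i^t=m_t$. By symmetry $\mathbb Ev_i^t=0$ for $t\ge0$. Hence $L(t,-1)=0$, and the process is independent of $(A,X^\perp,\xi^{-1})$.

**Lemma 2.** *W.h.p. the following hold.*

*(i) For admissible $t$, the Gram matrices up to time $t$ satisfy $\|Q-I\|\lesssim m_t^2$ and $\max_i\|\tilde Q_i-Q\|\le n^{-c}$. Moreover,*
$$\|\tilde Y^t-Z^t\|_\infty+\|\tilde x^{t+1}-v^{t+1}\|_1\le n^{-c},\qquad\tilde b_t^\parallel=(\lambda+O(1))m_t^2+O(n^{-c}).$$

*(ii) For $0\le t\le2k_*+1$, we have $\tilde s_t=\tilde O(n^{-1/2})$ and $\|X^\perp\tilde x^t\|_\infty+\|(X^\perp)^\top\tilde x^t\|_\infty=\tilde O(1)$.*

*Proof.* (i) We have $Q(0,t)=m_0m_t$ for $t\ge1$. Given $z_i$, the signs $v_i^{j+1}$ and $v_i^{t+1}$ are functions of two Gaussians with correlation $Q(j,t)$. Their Hermite expansions give $|Q(j+1,t+1)|\le m_{j+1}m_{t+1}+|Q(j,t)|$. Thus $|Q(j,t)|\le2m_jm_t$ for $0\le j<t$, and $\|Q-I\|\lesssim m_t^2$.

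Let $\varepsilon_t=(\lambda\log n)^{C(t+1)}D^{-1/2}\le n^{-c}$. Suppose that $\|\tilde Y^j-Z^j\|_\infty\le\varepsilon_j$ for $0\le j<t$. Then $\tilde x^j=v^j$ for all $j\le t$ outside the set $S=\bigcup_{0\le j<t}\{i:|Z_i^j|\le\varepsilon_j\}$. A node lies in $S$ with probability at most $\sum_{j<t}\varepsilon_j$.

The limit process is independent of $A$. By Bernstein's inequality, the averages of $v^jv^{j'}$, $zv^j$ and $\mathbf 1_S$ over every neighborhood are within $\tilde O(D^{-1/2})$ of their expectations. So $\tilde Q_i-Q$ and $(A(z\tilde x^t))_i/D-m_t$ are $\tilde O(D^{-1/2}+\sum_{j<t}\varepsilon_j)$. By (5) and (L), the induction continues if $C$ is large.

Finally, $\tilde b_t^\parallel=\mathbb Ev_i^tZ_i^t+O(n^{-c})$. Regressing the Gaussian part of $Z^t$ on that of $Z^{t-1}$ gives $|\mathbb Ev_i^tZ_i^t-\lambda m_t^2|\le|Q(t-1,t)|$.

(ii) In the original model, set $J_{ij}=z_iz_jX_{ij}^\parallel$ and $y^t=z\tilde x^t$. Then $y^{t+1}=\mathrm{sign}(Jy^t)$, so $z$ is independent of $(J,X^\perp,y^0,y^1,\dots)$. Condition on the latter variables.

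The statistics $\langle\mathbf 1,\tilde x^t\rangle=\langle z,y^t\rangle$, $\tilde a^\parallel_t=\langle y^t,Jz\rangle$ and $\tilde a_t'^\parallel=\langle z,Jy^t\rangle$ are linear in $z$. So are $\tilde a_t^\perp$, $\tilde a_t'^\perp$, and the entries of $X^\perp\tilde x^t$ and $(X^\perp)^\top\tilde x^t$. The statistic $\tilde b_t^\perp$ is quadratic in $z$. Since $\|J\|\lesssim\lambda$, the Hoeffding and Hanson–Wright inequalities and (2) give the bounds. ∎

### 3.5 Control of the noise

Dividing the field in Lemma 1 by $\beta^\parallel$ can only swap the names of the two clusters, so we do this whenever $\beta^\parallel\neq0$. With $\alpha,\beta,h$ computed from $x^t$, put
$$\delta_t=n^{-1/2}+\max_{j\le t}\|x^j-\tilde x^j\|_1,\qquad\omega_t=\frac{|\alpha|+|\beta^\perp|}{|\beta^\parallel|},\qquad E_t=\delta_t+\frac{|h|}{|\beta^\parallel|}.$$

**Lemma 3.** *W.h.p., for every admissible $t$ with $\delta_t\le1/4$,*
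$$\|Y^t-\tilde Y^t\|_1+s_t+|b_t^\parallel-\tilde b_t^\parallel|=\tilde O(\delta_t).\tag{6}$$
*If also $\omega_t\le1$, then*
$$\delta_{t+1}+|a_{t+1}|+|b_{t+1}^\perp|\le C\omega_t+\tilde O(E_t),\tag{7}$$
$$a_{t+1}^\parallel=g\,\alpha^\parallel/\beta^\parallel+\tilde O\big(E_t+\omega_t(\omega_t+m_t+\sqrt{\delta_t}+n^{-c})\big).\tag{8}$$

*Proof.* By (5), (L) and Lemma 2,
$$|Y_i^t-\tilde Y_i^t|\le\zeta_i:=(\lambda\log n)^C\sum_{j\le t}(A|x^j-\tilde x^j|)_i/D,\qquad\|\zeta\|_1=\tilde O(\delta_t).$$
Together with $\|\tilde Y^t\|_\infty=\tilde O(1)$, this controls the differences in $a'^\parallel$ and $b^\parallel$ between the two iterations. The sup-norm bounds in (2) control $a$ and $a'^\perp$. For $b^\perp$, put $f=x^t-\tilde x^t$. The difference is $\langle f,(X^\perp+X^{\perp\top})\tilde x^t\rangle+\langle f,X^\perp f\rangle=\tilde O(\delta_t)$. Lemma 2(ii) now gives (6).

For (7) and (8) we may assume $E_t\le1$. Define
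$$\pi=(\alpha\cdot r+\beta^\perp\cdot X^\perp x^t)/\beta^\parallel,\qquad\hat x=\mathrm{sign}(\tilde Y^t+\pi),$$
so that $\|\pi\|_2\lesssim\omega_t$. Condition on the environment and on $\xi^j$, $j<t$. This fixes $x^t$, $r$ and $\zeta$. The $\tilde Y_i^t$ are then independent Gaussians with means $\tilde O(m_t+n^{-c})$. Their variances equal $1+\tilde O(m_t+n^{-c})$ and lie in $[1/2,2]$.

The coefficients $(\alpha,\beta^\perp,h)/\beta^\parallel$ do depend on $\xi^t$. We round them to a grid of mesh $1/n$, add $C(1+|r_i|+|(X^\perp x^t)_i|)/n$ to $\zeta_i$, and take a union bound over the grid in the concentration inequalities below. We may then treat them as fixed.

The labels $x_i^{t+1}$ and $\hat x_i$ differ only if $|\tilde Y_i^t+\pi_i|\le\zeta_i+|h/\beta^\parallel|$. Hoeffding's inequality gives $\|x^{t+1}-\hat x\|_1=\tilde O(E_t)$.

Let $\hat P$ and $\tilde P$ be the conditional means of $\hat x$ and $\tilde x^{t+1}$. Then
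$$\mathbb E|\hat x_i-\tilde x_i^{t+1}|=|\hat P_i-\tilde P_i|\lesssim|\pi_i|,\qquad\hat P_i-\tilde P_i=g\pi_i+\tilde O\big(|\pi_i|(|\pi_i|+m_t+n^{-c})\big).$$
In particular, $\|\hat x-\tilde x^{t+1}\|_1\le C\omega_t+\tilde O(n^{-1/2})$. By the Hoeffding and Hanson–Wright inequalities, the statistics $a$ and $b^\perp$ of $\hat x$ and $\tilde x^{t+1}$ are within $\tilde O(n^{-1/2})$ of those of $\hat P$ and $\tilde P$. Since $\|\hat P-\tilde P\|_2\lesssim\omega_t$, Lemma 2(ii) bounds those of $\hat x$ by $C\omega_t+\tilde O(n^{-1/2})$.

Passing from $\hat x$ to $x^{t+1}$ changes $a$ by $\tilde O(E_t)$. By Lemma 2(ii), it changes $b^\perp$ by at most
$$\tilde O(E_t)+C\|x^{t+1}-\hat x\|_2\|\hat x-\tilde x^{t+1}\|_2\le C\omega_t+\tilde O(E_t).$$
This proves (7).

For (8), it remains to compute $\langle\pi,r^\parallel\rangle$. Replace $r^\parallel$ by $\xi^{-1}$ and $x^t$ by $v^t$. Since $\xi^{-1}$ is independent of $(X^\perp,v^t)$, the result is $\alpha^\parallel/\beta^\parallel+O(\omega_t(\sqrt{\delta_t}+n^{-c}))$. ∎

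The last two lemmas describe what happens once the noise has taken over.

**Lemma 4.** *Fix $z$ and vectors $v,y\in\{\pm1\}^n$ with $|\bar v|\le n^{-1/4}$. Let $\xi_i$ be i.i.d. standard Gaussian vectors in $\mathbb R^2$, independent of $W$, and let $R_i=((W\mathbf 1)_i,(Wv)_i,\xi_i)$. For a unit vector $\theta=(\theta_1,\theta_2,\theta_3)$, put $u^\theta=\mathrm{sign}(\theta\cdot R)$ and*
$$U^\theta=Wu^\theta-g\Gamma(\theta_1+v\theta_2),\qquad V^\theta=(W+W^\top)u^\theta-g(I+\Gamma)(\theta_1+v\theta_2).$$
*With probability $1-O(n^{-c})$, for all $\theta,\theta'$, the empirical law of $(y_i,R_i,U_i^\theta,V_i^{\theta'})$ is within 2-Wasserstein distance $n^{-c}$ of the law of a vector $(\mathsf y,\mathsf R,\mathsf U,\mathsf V)$ such that:*

- *$\mathsf y$, $\mathsf R$ and $(\mathsf U,\mathsf V)$ are independent, and $\mathsf R$ is standard Gaussian;*
- *$(\mathsf U,\mathsf V)$ is centered Gaussian with covariances $I$ and $2(I+\Gamma)$, and $\mathbb E\mathsf V\mathsf U^\top=\kappa(I+\Gamma)$, where $\kappa=\mathbb E\,\mathrm{sign}(\theta\cdot\mathsf R)\,\mathrm{sign}(\theta'\cdot\mathsf R)$.*

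*The same holds with $X^\perp$ in place of $W$.*

Consider an affine form whose Gaussian part has variance at least 1. Under an optimal coupling, its sign changes with probability $O(n^{-2c/3})$. Thus empirical averages of such signs, also multiplied by a coordinate or by another such sign, are within $n^{-c'}$ of their limits. The same holds for frequencies of slabs. Taking $y=v$, we obtain in particular
$$\langle u^\theta,R\rangle=g\theta+O(n^{-c}),\qquad\langle u^\theta,Wu^\theta\rangle=O(n^{-c}).\tag{9}$$

For a unit vector $\theta\in\mathbb R^{1+d}$, we write $u^\theta=\mathrm{sign}(\theta\cdot W\mathbf 1)$. This is the case $\theta_2=0$, $\theta_3=0$ of Lemma 4.

**Lemma 5.** *There is $c_1>0$ with the following property. Let $\delta\to0$ satisfy $\delta\ge n^{-c_1}$ and $\lambda\log n=\delta^{-o(1)}$. W.h.p., whenever $\|x-u^\theta\|_1\le\delta^4$ for a unit vector $\theta\in\mathbb R^{1+d}$ with $|\theta^\parallel|\ge\delta^{1/100}$, the labeling $x$ and its next $\lfloor\delta^{-1/6}\rfloor$ iterates have overlap $O(\delta)$ with $z$.*

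## 4 Conclusion and perspectives

In the symmetric two-community model above, $\rho_*$ is the critical overlap for an initialization with independent errors, up to a factor $1+o(1)$ in its logarithm. The obstruction comes from re-estimating the parameters: a weak estimated signal amplifies the noise in the row sums at every step.

We have not shown that the algorithm remains trapped forever. Symmetric covariates, logarithmic degrees, polynomial SNR and more than two communities also remain open.

# Supplementary Material

## A Proof of Theorem 1

**Growth of the overlap.** Put $k=(1-\gamma/2)k_*$, so that $\rho\ge\lambda^{-k}=n^{-o(1)}$. For admissible $t$ we have $m_t\ge(\lambda/2)^t\lambda^{-k}$. The first non-admissible time $t_*$ is therefore at most $(1+o(1))k$, and $m_{t_*}>\lambda^{-1/4}$.

Suppose that $t<t_*$ and $\delta_t\le n^{-\gamma/5}$. Lemma 2, (6) and (3) give $\beta^\parallel=(1+o(1))\lambda m_t^2$ and $|\alpha|+|\beta^\perp|+|h|=\tilde O(\delta_t)$. By (7), $\delta_{t+1}=\tilde O(\delta_t/m_t^2)$. Moreover,
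$$\prod_{t<t_*}m_t^{-2}\le\lambda^{(1+o(1))k^2}=n^{(1-\gamma/2)^2/2+o(1)}.$$
Since $\delta_0=n^{-1/2}$, induction gives $\delta_t\le n^{-\gamma/4+o(1)}$ for all $t\le t_*$. By Lemma 2, the labeling $x=x^{t_*}$ satisfies
$$|\bar x|\le1/\lambda,\qquad|m|\ge\lambda^{-1/4}/2,\qquad\text{where }m=\langle x,z\rangle.\tag{10}$$

**Contraction.** For any $x$ satisfying (10), the bounds (2) give $a,a'=O(1)$ and $b=\lambda m^2e+O(1)$. So $N\sim\lambda m^2\to\infty$. By (4), the field at node $i$, divided by $N$, is
$$(1+o(1))\lambda mz_i+(e+o(1))\cdot(Wx)_i+o(1)\cdot(W\mathbf 1)_i+O(1).$$
As $\|W\|\lesssim1$, Chebyshev's inequality bounds the next misclustering rate by $O((\lambda m)^{-2})=O(\lambda^{-3/2})$. Thus (10) holds at all later times, which proves the first claim.

We may now take $m=1-o(1)$. Fix $\varepsilon\in(0,1)$ and a large constant $C_1$. Let $S$ be the set of nodes for which
$$z_i(W^\parallel z)_i\le-(1-\varepsilon)\lambda\qquad\text{or}\qquad|(W\mathbf 1)_i|+|(Wz)_i|\ge C_1\lambda.$$
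Since $\lambda=o(\sqrt D)$, (1) and the Bernstein and Markov inequalities give $|S|/n\le\exp(-((1-\varepsilon)^2-o(1))\lambda^2/2)$ w.h.p. A node outside $S$ is misclassified only if $|(W(x-z))_i|\ge\varepsilon\lambda/2$. Hence
$$\mathrm{err}(x^{t+1})\le|S|/n+C(\varepsilon\lambda)^{-2}\,\mathrm{err}(x^t).$$
After $\lceil\log n\rceil$ further steps there are at most $3|S|$ errors. Letting $\varepsilon\to0$ slowly completes the proof. ∎

## B Proof of Theorem 2

Put $k=(1+\gamma)k_*$, $T=\lceil(1+\gamma/2)k_*\rceil$ and $\nu=\lambda^{-\gamma k_*/3}$. We write $f\lessapprox f'$ if $f\le\nu^{-o(1)}f'$. This notation absorbs powers of $\lambda\log n$ and factors $C^T$. For $t\le T$, we have $m_t\le\lambda^{t-k}\le\nu$, and Lemma 2 gives
$$|\tilde b_t^\parallel|\le B_t:=2\lambda^{2(t-k)+1}\le\nu.$$

### B.1 Amplification of the noise

Consider the property
$$\delta_t\lesssim\nu^{1/16},\qquad\delta_t+|a_t|+|b_t^\perp|\le K_t|a_t^\parallel|,\qquad K_t=C^t(\lambda\log n)^C\lessapprox1.\tag{11}$$
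Given the environment, $a_0^\parallel$ is Gaussian with variance of order $1/n$. So $|a_0^\parallel|\ge n^{-1/2}/\log n$ w.h.p., and (6) gives (11) at $t=0$.

Assume (11) at a time $t<T$. By (6), the quantities $\delta_t$, $s_t$ and $|a_t^\parallel|$ agree up to factors $\nu^{-o(1)}$, and $N_t\lessapprox\nu^{1/16}$. From (3) we obtain $N_t\lesssim s_t+|\beta^\parallel|$ and
$$\alpha^\parallel\sim a_t^\parallel,\qquad|\alpha|+|\beta^\perp|\le2K_t|\alpha^\parallel|,\qquad|\beta^\parallel|\le B_t+\tilde O(\delta_t),\qquad|h|\lessapprox\delta_t(|\alpha^\parallel|+|\beta^\parallel|).$$

Suppose that $\omega_t<\nu^{1/16}$. Then $\delta_t\lessapprox\omega_t|\beta^\parallel|$, so $|\beta^\parallel|\le2B_t$ and $E_t\lessapprox\nu\omega_t$. By (8), $a_{t+1}^\parallel=(g+o(1))\alpha^\parallel/\beta^\parallel$. Together with (7), this gives (11) at time $t+1$, as well as
$$|a_{t+1}^\parallel|\ge|a_t^\parallel|/(3B_t).$$
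If this happened for every $t<T$, we would get
$$|a_T^\parallel|\ge n^{-1/2-o(1)}\lambda^{2kT-T^2}\ge n^{-1/2-o(1)}\lambda^{T^2}\ge n^{\gamma/2-o(1)}.$$
This contradicts $|a_T|\le\|r\|_2\lesssim1$. So there is a first time $t<T$ with $\omega_t\ge\nu^{1/16}$, and (11) holds at that time. Up to then, the overlap is at most $m_t+\delta_t+O(n^{-c})=o(1)$.

### B.2 Entering the trap

At this time $t$, put $\iota=\delta_t+\nu$ and $\tau=|\alpha^\parallel|/|(\alpha,\beta)|$. If $\delta_t\le\nu$, we use the bound $\nu^{1/16}\lessapprox\tau$. If $\delta_t>\nu$, then $|\beta^\parallel|\lessapprox|\alpha^\parallel|$, so $1\lessapprox\tau$. In both cases,
$$\iota^{1/8}\lessapprox\nu^{1/128}\tau.$$

Apply Lemma 4 to $X^\perp$, with $v=v^t$, $\xi_i=(\xi_i^{-1},\xi_i^t)$ and $y\in\{z,v^{-1},\dots,v^t\}$. These labelings are independent of $(X^\perp,\xi^{-1},\xi^t)$, and a union bound covers the $O(T^2)$ choices of $t$ and $y$.

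Let $\theta=(\alpha^\perp,\beta^\perp,(\alpha^\parallel,\beta^\parallel))/|(\alpha,\beta)|$. Lemmas 2 and 3 give
$$\|Y^t-\xi^t\|_1\lessapprox\iota,\qquad\|X^\perp(x^t-v^t)\|_2\lesssim\sqrt\iota.$$
So the field divided by $|(\alpha,\beta)|$ is within $\nu^{-o(1)}\sqrt\iota$ of $\theta\cdot R$ in $\|\cdot\|_1$. The fraction of nodes with $|\theta\cdot R_i|\le\iota^{1/4}$ is $O(\iota^{1/4})$. By Markov's inequality, and up to a swap of cluster names,
$$\|x^{t+1}-u^\theta\|_2\lessapprox\iota^{1/8}.$$
Lemma 4 and (9) now show that each of the following is $\lessapprox\iota^{1/8}$:
$$\Big|a_{t+1}-\frac{g\alpha}{|(\alpha,\beta)|}\Big|,\qquad|b_{t+1}^\perp|,\qquad|\langle x^{t+1},z\rangle|,\qquad\max_{-1\le j<j'\le t+1}|\langle x^j,x^{j'}\rangle|.$$
For $j'\le t$, the last bound comes from Lemma 2.

It remains to bound $b^\parallel_{t+1}$. By (2), $\|Af/D-\bar f\mathbf 1\|_2\lesssim D^{-1/2}$ for every sign vector $f$. Hence the Gram matrices up to time $t+1$ satisfy $n^{-1}\sum_i\|Q_i-I\|\lessapprox\iota^{1/8}$, and (5) and (L) give $\|Y^{t+1}-\xi^{t+1}\|_1\lessapprox\iota^{1/8}$. Since $\xi^{t+1}$ is independent of $x^{t+1}$, we get $|b_{t+1}^\parallel|\lessapprox\iota^{1/8}$.

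Now apply (4) to $x^{t+1}$, for which $N\lesssim1$. The new coefficients satisfy
$$|\alpha^\parallel|\sim g\tau,\qquad|\alpha|\lessapprox\tau,\qquad|\beta|+|h|\lessapprox\nu^{1/128}\tau.$$
Thus $\theta'=\alpha/|\alpha|$ satisfies $1\lessapprox|\theta'^\parallel|$. The new field divided by $|\alpha|$ is within $\nu^{1/128-o(1)}$ of $\theta'\cdot W\mathbf 1$ in $\|\cdot\|_2$. A slab of width $\nu^{1/192}$ and Chebyshev's inequality give $\|x^{t+2}-u^{\theta'}\|_1\le\nu^{1/200}$, again up to a swap.

This holds w.h.p. in the original model as well. There, Lemma 5 with $\delta=\nu^{1/800}$ keeps the overlap at $o(1)$ for $\lfloor\nu^{-1/4800}\rfloor$ further iterations. Since $\log(1/\nu)\asymp\sqrt{\log n\log\Delta^2}$, the first claim follows.

### B.3 Random initialization

If $\rho=0$, take instead $\nu=n^{-c_2}$, with $c_2>0$ smaller than $1/2$ and than the exponents in Lemmas 2–5. Property (11) holds at $t=0$ as before. Since $x^0$ is independent of $X$, the Hanson–Wright inequality gives $b_0^\parallel=\tilde O(n^{-1/2})$. Hence $1\lessapprox\omega_0$, and Section B.2 applies at $t=0$ with this $\nu$. ∎

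## C Proof of Lemma 1

Let $M_{kl}$ be $n$ times the average of $X_{ij}$ over block $(k,l)$. Then
$$M_{kl}=\frac{\bar r+ka+la'+klb}{(1+k\bar x)(1+l\bar x)}.$$
The estimates for a block with value $M$ are $\hat\Pi=p(1+M_1\sqrt{(1-p)/D})$ and $\hat\mu=p(M_2,\dots,M_{d+1})/(\hat\Pi\sqrt D)$. Up to terms free of $k$, half of the $j$-th summand of the score equals $\psi(M_{kx_j})\cdot X_{ij}-\chi(M_{kx_j})/n$, where
$$\psi(M)=\Big(\tfrac12\sqrt{D(1-p)}\,\big(w\,\mathrm{logit}\,\hat\Pi-w\,\mathrm{logit}\,p-|\hat\mu|^2\big),\ \sqrt D\hat\mu\Big),\qquad\chi(M)=\tfrac n2\big(w\,\mathrm{KL}(p\|\hat\Pi)+p|\hat\mu|^2\big).$$
This gives the stated form of the update, with
$$\alpha=\tfrac14\sum_{k,l}k\,\psi(M_{kl}),\qquad\beta=\tfrac14\sum_{k,l}kl\,\psi(M_{kl}),\qquad h=-\tfrac14\sum_{k,l}k(1+l\bar x)\chi(M_{kl}).$$
The functions $\psi$, $\chi$ and $\nabla\chi$ vanish at $0$. For $|M|=o(\sqrt D)$, both $\nabla\psi$ and $\nabla^2\chi$ equal $H+O(|M|/\sqrt D)$.

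For (3), expand around $klb^\parallel e$. At these four points, $\chi(M)$ and $\psi(M)-M$ do not depend on $(k,l)$, so they cancel in the sums. The displacement from these points is $\bar r+ka+la'+kl(b^\perp,0)+O(sN)$, and (3) follows.

For (4), replace $\psi(M)$ by $HM$ and $\chi(M)$ by $M\cdot HM/2$, with errors $O(N^2/\sqrt D)$ and $O(N^3/\sqrt D)$. Write $M_{kl}=c_*+ka_*+la'_*+klb_*$. After the replacement,
$$\alpha=Ha_*,\qquad\beta=Hb_*,\qquad h=-(c_*+\bar xa'_*)\cdot Ha_*-(\bar xc_*+a'_*)\cdot Hb_*.$$
Up to $O(\bar x^2N)$, we have $c_*=\bar r-\bar x(a+a')$, $a_*=a-\bar x(\bar r+b)$, $a'_*=a'-\bar x(\bar r+b)$ and $b_*=b^\circ$. Substituting gives (4). ∎

## D Proof of Lemma 4

We use two standard facts in fixed dimension.

- Consider a sum of independent centered vectors whose third absolute moments total $\varepsilon\le1$. If the sum has a bounded fourth moment, it is within 2-Wasserstein distance $O(\varepsilon^c)$ of the Gaussian with the same covariance. This follows from Yurinskii's coupling (Pollard, 2002, Chapter 10) and the Cauchy–Schwarz inequality.
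- The empirical law of $M$ i.i.d. Gaussian vectors with bounded covariance has expected squared 2-Wasserstein distance $O(M^{-c})$ from their law (Fournier and Guillin, 2015).

Fix $\theta,\theta'$. Let $M$ be the integer part of a sufficiently small power of $D$, and let $f(x)=2\Phi(Mx)-1$. Split the nodes into blocks $\mathcal I$ of size $M$ on which $y$ is constant. Fewer than $2M$ nodes are left over, and after the smoothing below their contribution is negligible by the same moment bounds. Let $R_j^{\mathcal I}$ be $R_j$ with the terms $W_{jk}$, $k\in\mathcal I$, deleted.

**Smoothing.** By (1) and the first fact, each $R_j$ or $R_j^{\mathcal I}$ is within $D^{-c}$ of a standard Gaussian. Two such vectors, for distinct nodes, share at most one pair of entries of $W$. Take any function with sup norm and Lipschitz constant $O(M^2)$. Its average over these vectors, with any fixed bounded weights, is then within $M^CD^{-c}\le1/M$ in $L^2$ of the Gaussian value.

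In particular, $\mathbb E\|u^\theta-f(\theta\cdot R)\|_2^2\lesssim1/M$. The bound $\|W\|\lesssim1$ holds with probability $1-O(n^{-1})$, so we may replace the signs by $f$ in $U^\theta$ and $V^{\theta'}$.

**Removing a block.** Put $\varphi_j=\theta\cdot R_j^{\mathcal I}$. For $i\in\mathcal I$, Taylor's formula and (1) give
$$(Wf(\theta\cdot R))_i=\sum_{j\notin\mathcal I}W_{ij}f(\varphi_j)+\sum_{j\notin\mathcal I}f'(\varphi_j)\,W_{ij}\sum_{k\in\mathcal I}(\theta_1+v_k\theta_2)\cdot W_{jk},$$
up to an $L^2$ error $M^CD^{-1/2}$. Condition on the variables indexed only by nodes outside $\mathcal I$, which fixes the $\varphi_j$.

The second sum has independent terms and variance at most $M^C/D$. Only $k=i$ contributes to its mean, which is
$$(\Gamma+O(|\mu|))(\theta_1+v_i\theta_2)\ n^{-1}\sum_{j\notin\mathcal I}f'(\varphi_j).$$
The last average is within $O(1/M)$ of $g$ in $L^2$. The same calculation for $W^\top$ has $I$ in place of $\Gamma$. These are the terms subtracted in $U^\theta$ and $V^{\theta'}$.

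The first sums, together with $R_i^{\mathcal I}$, form vectors that are conditionally independent over $i\in\mathcal I$. Each is a sum of independent terms. Up to $O(|\mu|+M/n)$, their covariances are determined by $\bar v$ and by averages of $f(\varphi_j)$, $v_jf(\varphi_j)$ and products of two values of $f$. By the smoothing step, these covariances are within $O(1/M)$ of the stated ones in $L^2$.

The two facts now bound the expected squared Wasserstein distance on each block by $O(M^{-c})$. Convexity of the squared distance and Markov's inequality prove the claim for fixed $\theta,\theta'$.

**Uniformity.** Take a union bound over a net of mesh $n^{-c'}$, with $c'$ small. The slab frequencies at a net point show that moving $\theta$ by $n^{-c'}$ changes $u^\theta$ by $O(n^{-c'/3})$ in $\|\cdot\|_2$. The same holds for $U^\theta$ and $V^\theta$, because $\|W\|\lesssim1$. The limit law is Hölder continuous in $(\theta,\theta')$, which completes the proof for $W$. We used only (1) and the norm bound, so the proof also covers $X^\perp$. ∎

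## E Proof of Lemma 5

Apply Lemma 4 with $y=z$, and choose $c_1$ so that all errors $n^{-c}$ are below $\delta^2$. We also have, w.h.p.,
$$|\langle f,Wf'\rangle|=\tilde O(\delta^{3/2})\quad\text{for all }f,f'\in\{0,\pm1\}^n\text{ with at most }\delta n\log n\text{ nonzero entries.}\tag{D}$$
Indeed, $n\langle f,Wf'\rangle$ has variance $\tilde O(\delta^2n)$, and there are $\exp(\tilde O(\delta n))$ such pairs. By (1), Bernstein's inequality and a union bound give the bound $\tilde O(\delta^{3/2}+\delta D^{-1/2})$.

For a large constant $K$, we propagate the conditions
$$\|x-u^\theta\|_1\le K\delta,\qquad|\bar x|\le\delta,\qquad|b^\circ|\le\tau\delta,\qquad\tau:=|\theta^\parallel|\ge\delta^{1/100}/2.$$
The first implies $\langle x,z\rangle=O(\delta)$. Initially $\tau\ge\delta^{1/100}$, and $|\bar x|+|b^\circ|=O(\delta^2)$ by (2) and (9). A subscript $+$ denotes the next iterate.

**The field.** By Lemma 4 and (2), $a=g\theta+O(\sqrt\delta)$ and $a'=g\Gamma\theta+O(\sqrt\delta)$. Hence $b=O(\delta)$, and (4) gives
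$$\alpha=gH\theta+O(\sqrt\delta),\qquad\beta=Hb^\circ+O(\delta^2),\qquad h=g^2\bar x\,\theta\cdot H\theta-g\,\beta\cdot\Gamma\theta+O(\delta^{3/2}).$$
Set $\theta_+=\alpha/|\alpha|$, $\eta=\beta/|\alpha|$ and $\ell=g^2\bar x\,\theta\cdot H\theta/|\alpha|$. Since $\tau\le|H\theta|\le1$, we have $|\eta|\le2\delta$ and $|\ell|\le\delta$. The signal contributes $\tilde O(\delta^2)$, so the field divided by $|\alpha|$ is
$$\theta_+\cdot W\mathbf 1+\eta\cdot U^\theta+\ell+\eta\cdot W(x-u^\theta)+O(\delta^{3/2}/\tau).$$
Let $\hat x$ be the sign of the sum of the first three terms.

By (D), $|(W(x-u^\theta))_i|$ exceeds $\delta^{1/4}$ for only $\tilde O(\delta^{5/4}n)$ nodes. To see this, test each coordinate against its signs on up to $\delta n$ such nodes. The slab bound then gives $\|x_+-\hat x\|_1=\tilde O(\delta^{5/4})$.

Lemma 4 gives $\|\hat x-u^{\theta_+}\|_1\le C\delta$, with $C$ independent of $K$, and $\bar x_+=g\ell+\tilde O(\delta^{5/4})$. Since $g<1$, the first two conditions hold for $(x_+,\theta_+)$.

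**The interaction term.** Put $f=x_+-u^{\theta_+}$. By (9) and (D),
$$b_+=\langle f,(W+W^\top)u^{\theta_+}\rangle+\tilde O(\delta^{3/2}),\qquad\bar x_+(a_++a'_+)=\bar f\,g(I+\Gamma)\theta_++O(\delta^{3/2}).$$
Subtracting gives $b_+^\circ=\langle f,V^{\theta_+}\rangle+\tilde O(\delta^{3/2})$.

By Lemma 4, the entries of $V^{\theta_+}$ larger than $\log n$ contribute $O(n^{-c})$. So replacing $x_+$ by $\hat x$ costs $\tilde O(\delta^{5/4})$. Also $\langle u^{\theta_+},V^{\theta_+}\rangle=O(n^{-c})$, and Gaussian integration by parts gives
$$\mathbb E\big[\mathsf V\,\mathrm{sign}(\theta_+\cdot\mathsf R+\eta\cdot\mathsf U+\ell)\big]=g\kappa(I+\Gamma)\eta+O(\delta^3).$$
Therefore
$$b_+^\circ=\frac{g\kappa}{|\alpha|}\,(I+\Gamma)H\,b^\circ+\tilde O(\delta^{5/4}).\tag{12}$$
The multiplier $(I+\Gamma)H=\mathrm{diag}(w,I_d)$ has norm 1, and $|\kappa|\le1$. Furthermore, $\tau_+=(g\tau+O(\sqrt\delta))/|\alpha|$ and $|\alpha|\le g+O(\sqrt\delta)$. It follows that
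$$\tau_+\ge\tau-O(\sqrt\delta),\qquad\frac{|b_+^\circ|}{\tau_+}\le\frac{|b^\circ|}{\tau}+\delta^{6/5}.$$
Over $\delta^{-1/6}$ steps, $\tau$ decreases by $O(\delta^{1/3})$ and $|b^\circ|/\tau$ increases by $o(\delta)$. All four conditions therefore persist for that many steps. ∎
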